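\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}

\begin{document}

\title{A Short Stability Proof for the System Interconnections
of Adaptive Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive gradient methods couple a descent flow to a low-pass filter
whose state sets the descent gain. Wang, McNamee, Nili Ahmadabadi, and
Krsti\'c showed that such interconnections are globally asymptotically
stable (GAS) and have an explicit Lyapunov function, equal to the cost
plus a maximum. This note proves their theorem in full from one estimate
on the filter. The filter state is a weighted average, so the maximum
cannot increase and never has to be differentiated. The same estimate
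gives uniform convergence. No case analysis, nonsmooth chain rule,
comparison lemma, or small-gain theorem is used.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Optimizers such as RMSProp \cite{tieleman} and AdaHessian \cite{yao}
rescale the gradient of a cost function by a running average of its
squared derivatives. Their continuous-time models \cite{ma,wang} are
feedback loops: the parameters drive a linear filter, and the filter
determines the gain of the parameter update. Wang, McNamee,
Nili Ahmadabadi, and Krsti\'c \cite[Th.~1]{wang} proved that a general
loop of this kind is GAS and gave a Lyapunov function for it. Their
result requires neither convexity nor uniqueness of solutions.

Their function is related to the max-type construction of \cite{jiang},
and their proof differentiates it. This takes an input-to-state
stability (ISS) inequality, a chain rule for Dini derivatives, and
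separate computations on a switching surface and on each side of it.
The comparison lemma and the minimization of a lower semicontinuous decay
rate then lead to GAS. They also obtain GAS, though not the Lyapunov
inequality, from the small-gain theorem of \cite{teel}. Related Lyapunov
analyses treat Adam-type flows \cite{barakat,belotto} and discrete-time
RMSProp with a smooth, strongly convex cost \cite{dimitrieski}.

The ingredients used below have appeared before. For RMSProp, the
monotonicity of the cost is used in \cite{bensaid} and the integral form
of the filter in \cite{heredia}. Grushkovskaya and Ebenbauer
\cite[Sec.~II]{grushkovskaya} indicate, without a formal proof, that the
parameters converge and the filter follows, as in the classical argument
for cascades (cf.~\cite{sontag}). Closest to this note is the work of
McNamee and Nili Ahmadabadi \cite[Eq.~(20)]{mcnamee}. For a variant of
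RMSProp, they bound a filter state by the larger of its initial norm and
a function of the initial cost. They use this for boundedness, and then
treat their Lyapunov function by a case analysis of Dini derivatives.

\noindent\textbf{Main Contribution:} We observe that a bound of this
kind, applied from every starting time, already gives the Lyapunov
inequality, and that keeping its exponential weights gives uniform
attraction as well. All of \cite[Th.~1]{wang} thus follows from the
single estimate \eqref{eq:average}. The theorem and its Lyapunov function
are due to \cite{wang}; the contribution here is the proof in
Section~\ref{sec:main}, which depends only on the setting of
Section~\ref{sec:problem}.

Notation: The Euclidean norm is $|\cdot|$, and $\lambda_{\min}$ is the
least eigenvalue of a symmetric matrix. The class $\mathcal K_\infty$
consists of the continuous increasing bijections of
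$\mathbb R_{\geq0}=[0,\infty)$. Along a solution $x(\cdot)$,
\[
  D^+V(x(s)):=\limsup_{t\downarrow s}\frac{V(x(t))-V(x(s))}{t-s}.
\]

\section{Motivating Example}
\label{sec:motivating}

The idea is visible in the scalar example of \cite[Sec.~II]{wang},
\begin{equation}
\label{eq:example}
  \dot\vartheta=-\frac{2\vartheta}{1+\sqrt{|\varphi|}},
  \qquad
  \dot\varphi=4\vartheta^2-\varphi,
\end{equation}
with the Lyapunov function
$\vartheta^2+\max\{8\vartheta^2,|\varphi|\}^2$. Whatever $\varphi$ does,
$|\vartheta|$ cannot grow. For $t\geq s$, the value $\varphi(t)$ is a
weighted average of $\varphi(s)$ and the inputs $4\vartheta(\tau)^2$,
$s\leq\tau\leq t$, none of which exceeds $4\vartheta(s)^2$. So neither
entry of the maximum can rise above the value that the maximum had at
time $s$. The Lyapunov function therefore falls at least as fast as
$\vartheta^2$, and there is no need to know which entry is the larger.

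\section{Problem Statement}
\label{sec:problem}

Following \cite{wang}, let
$x=(\vartheta,\varphi)\in\mathbb R^n\times\mathbb R^m$ obey
\begin{subequations}
\label{eq:system}
\begin{align}
  \dot\vartheta&=-K(\varphi)\nabla J(\vartheta),
  \label{eq:parameter}\\
  \dot\varphi&=\omega_\ell\,(q(\vartheta)-\varphi),
  \label{eq:filter}
\end{align}
\end{subequations}
where $\omega_\ell>0$ and $K$ is a continuous map into the symmetric
positive definite matrices. The hypotheses are those of \cite{wang}.

\begin{asmp}[Unique Minimum]
\label{as:minimum}
The cost $J:\mathbb R^n\to\mathbb R$ vanishes at $0$ and is positive
elsewhere.
\end{asmp}
\begin{asmp}[Single Critical Point]
\label{as:critical}
The cost is of class $\mathcal C^1$, and $0$ is the only zero of
$\nabla J$.
\end{asmp}
\begin{asmp}[Radial Unboundedness]
\label{as:radial}
For some $\alpha_{\vartheta,1},\alpha_{\vartheta,2}\in\mathcal K_\infty$
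and all $\vartheta$, we have
$\alpha_{\vartheta,1}(|\vartheta|)\leq J(\vartheta)
\leq\alpha_{\vartheta,2}(|\vartheta|)$.
\end{asmp}
\begin{asmp}
\label{as:q}
The map $q:\mathbb R^n\to\mathbb R^m$ is continuous and vanishes at $0$.
\end{asmp}

We use two basic facts about continuous vector fields on Euclidean space
\cite[Ch.~II]{hartman}: every initial state has at least one solution,
and a maximal forward solution that stays in a compact set is defined on
$[0,\infty)$. GAS is meant in the following uniform sense, with every
maximal solution included.
\begin{enumerate}
\item[(i)] Solutions are defined for all $t\geq0$, and those starting in
a given bounded set remain in a common bounded set.
\item[(ii)] For each $\epsilon>0$ there is $\delta>0$ such that
$|x(0)|\leq\delta$ implies $|x(t)|\leq\epsilon$ for all $t\geq0$.
\item[(iii)] For all $c_1,c_2>0$ there is $T$ such that $|x(0)|\leq c_1$
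implies $|x(t)|\leq c_2$ for all $t\geq T$.
\end{enumerate}

Call $R:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ \emph{admissible} if it
is continuous and nondecreasing, $R(0)=0$, and
\begin{equation}
\label{eq:admissible}
  |q(\vartheta)|\leq R(J(\vartheta))
  \qquad\forall\,\vartheta\in\mathbb R^n.
\end{equation}
The construction in \cite{wang} starts from any
$\rho_q\in\mathcal K_\infty$ with
$|q(\vartheta)|\leq\frac12\rho_q(|\vartheta|)$, for instance
$\rho_q(r)=r+2\max_{|u|\leq1}|q(ru)|$. Since
$|\vartheta|\leq\alpha_{\vartheta,1}^{-1}(J(\vartheta))$, every such
$\rho_q$ gives an admissible function
\begin{equation}
\label{eq:original}
  R=\rho_q\circ\alpha_{\vartheta,1}^{-1}\in\mathcal K_\infty.
\end{equation}

\section{Main Result: The Maximum Does Not Increase}
\label{sec:main}

With the choice \eqref{eq:original}, the next statement is
\cite[Th.~1]{wang}. There, $V$ is denoted by $V_5$ and the
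$\mathcal K_\infty$ function $r\mapsto R(r)^2$ by
$\alpha_{\vartheta,\varphi}$.

\begin{thm}
\label{thm:main}
Under Assumptions~\ref{as:minimum}--\ref{as:q}, the origin of
\eqref{eq:system} is GAS. For every admissible $R$, the function
\begin{equation}
\label{eq:V}
  V(x)=J(\vartheta)+\max\{R(J(\vartheta))^2,\,|\varphi|^2\}
\end{equation}
is continuous, positive definite, and radially unbounded, and every
solution satisfies
\begin{equation}
\label{eq:decrease}
  D^+V(x)\leq-\lambda_{\min}(K(\varphi))\,|\nabla J(\vartheta)|^2
  =:-W(x).
\end{equation}
\end{thm}

\begin{IEEEproof}
The function $V$ is continuous, vanishes at $0$, and satisfies
$V(x)\geq\alpha_{\vartheta,1}(|\vartheta|)+|\varphi|^2$, so it is
positive definite and radially unbounded.

Take any maximal solution and put $j(t)=J(\vartheta(t))$. Then
\begin{equation}
\label{eq:cost}
  j'=-\nabla J(\vartheta)^TK(\varphi)\nabla J(\vartheta)
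  \leq-W(x)\leq0,
\end{equation}
so $|q(\vartheta(\tau))|\leq R(j(\tau))\leq R(j(s))$ for $\tau\geq s$.
Integrating
$(e^{\omega_\ell\tau}\varphi)'=\omega_\ell e^{\omega_\ell\tau}q(\vartheta)$
over $[s,t]$ therefore gives
\begin{equation}
\label{eq:average}
  |\varphi(t)|\leq e^{-\omega_\ell(t-s)}|\varphi(s)|
  +\bigl(1-e^{-\omega_\ell(t-s)}\bigr)R(j(s)).
\end{equation}

\textbf{Decrease and stability.} The right side of \eqref{eq:average} is
a convex combination, so it is at most $\max\{R(j(s)),|\varphi(s)|\}$.
The same bound holds for $R(j(t))$. Thus the maximum in \eqref{eq:V} is
nonincreasing, that is,
\[
  V(x(t))-V(x(s))\leq j(t)-j(s)\qquad(s\leq t).
\]
Divide by $t-s$, let $t\downarrow s$, and use \eqref{eq:cost} to obtain
\eqref{eq:decrease}. Taking $s=0$ instead gives
\[
  \alpha_{\vartheta,1}(|\vartheta(t)|)+|\varphi(t)|^2
  \leq V(x(t))\leq V(x(0)).
\]
This proves (i) and (ii), since $V$ is continuous and $V(0)=0$.

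\textbf{Attraction.} Given $c_1,c_2>0$, let $c=\max_{|x|\leq c_1}V(x)$
and choose $\eta>0$ with $\alpha_{\vartheta,1}^{-1}(\eta)+R(\eta)<c_2$.
On the compact set $\{V\leq c,\ J\geq\eta\}$ we have $\vartheta\neq0$,
so the continuous function $W$ is at least some $\mu>0$ there. Put
$s=c/\mu$ and let $|x(0)|\leq c_1$. Then $j(s)\leq\eta$, for otherwise
the solution would lie in this set throughout $[0,s]$, and
\eqref{eq:cost} would give $j(s)\leq c-\mu s=0$. For $t\geq s$, we now
have $j(t)\leq\eta$ and, by \eqref{eq:average},
\[
  |\vartheta(t)|+|\varphi(t)|
  \leq\alpha_{\vartheta,1}^{-1}(\eta)+R(\eta)
  +\sqrt c\,e^{-\omega_\ell(t-s)}.
\]
The right side is independent of the solution and is eventually below
$c_2$. This proves (iii).
\end{IEEEproof}

\section{Additional Properties of the Lyapunov Function}
\label{sec:additional}

The proof above is complete without the following two observations.
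Both concern the open set $U=\{|\varphi|>R(J(\vartheta))\}$, on which
$V=J+|\varphi|^2$ and
\begin{equation}
\label{eq:open}
  \dot V=\dot J+2\omega_\ell\,\varphi^T(q(\vartheta)-\varphi).
\end{equation}

\subsection{Strict Decrease}

The argument in \cite{wang} passes through a sharper bound on $U$, which
is also easily recovered.

\begin{prop}
\label{prop:strict}
In Theorem~\ref{thm:main}, $D^+V<0$ away from the origin. For the choice
\eqref{eq:original}, $\dot V\leq-W-\omega_\ell|\varphi|^2$ on $U$.
\end{prop}
\begin{IEEEproof}
On $U$ we have $|q(\vartheta)|<|\varphi|$, so \eqref{eq:open} is
negative. Any nonzero point outside $U$ has $\vartheta\neq0$, hence
$W>0$, and \eqref{eq:decrease} applies. With \eqref{eq:original},
$|q(\vartheta)|\leq|\varphi|/2$ on $U$, and \eqref{eq:open} gives the
second claim.
\end{IEEEproof}

\subsection{Necessity of the Growth Bound}

The choice \eqref{eq:original} satisfies \eqref{eq:admissible} with a
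factor of two to spare. That margin was not used in
Theorem~\ref{thm:main}, but \eqref{eq:admissible} itself cannot be
relaxed in general.

\begin{prop}
\label{prop:sharp}
Suppose that each $K(\varphi)$ is a multiple of the identity, and let
$R:\mathbb R_{\geq0}\to\mathbb R_{\geq0}$ be continuous. If
\eqref{eq:V} satisfies \eqref{eq:decrease} along every solution, then
\eqref{eq:admissible} holds.
\end{prop}
\begin{IEEEproof}
If \eqref{eq:admissible} fails at $\vartheta$, then
$(\vartheta,aq(\vartheta))\in U$ for some $a\in(0,1)$. Here $\dot J=-W$,
so at that point \eqref{eq:open} equals
$-W+2\omega_\ell a(1-a)|q(\vartheta)|^2>-W$.
\end{IEEEproof}

\section{Examples of Adaptive Gradient Systems}
\label{sec:examples}

The two corollaries of \cite{wang} follow as they do there. Both use the
gain
$K(\varphi)=\operatorname{diag}\bigl(k/(\varepsilon+\sqrt{|\varphi_i|})\bigr)$
with $k,\varepsilon>0$.

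\subsection{RMSProp}

Here $q_i=(\partial J/\partial\vartheta_i)^2$, so
Assumption~\ref{as:critical} implies Assumption~\ref{as:q}.

\begin{cor}
Under Assumptions~\ref{as:minimum}--\ref{as:radial}, the origin is GAS
for RMSProp.
\end{cor}

In the instance \eqref{eq:example}, $R(r)=4r$ is admissible. The
function $\vartheta^2+\max\{64\vartheta^4,\varphi^2\}$ of \cite{wang}
may therefore be replaced by
$\vartheta^2+\max\{16\vartheta^4,\varphi^2\}$. By
Proposition~\ref{prop:sharp}, \eqref{eq:decrease} fails for any constant
below $16$.

\subsection{AdaHessian}

Without momentum, AdaHessian has
$q_i=(\partial^2J/\partial\vartheta_i^2)^2$. In the coordinate
$\tilde\varphi=\varphi-q(0)$, it has the form \eqref{eq:system} with
input $q-q(0)$ and gain $K(\tilde\varphi+q(0))$.

\begin{cor}
If $J\in\mathcal C^2$ and Assumptions~\ref{as:minimum}--\ref{as:radial}
hold, then $(0,q(0))$ is GAS for AdaHessian without momentum.
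\end{cor}

For a quadratic cost the shifted input vanishes. Then $R=0$ is
admissible, and \eqref{eq:V} reduces to $J+|\tilde\varphi|^2$.

\section{Conclusion}

The stability theorem of \cite{wang} rests on two facts: the cost never
increases, and the filter takes averages. Estimate \eqref{eq:average}
combines them. Read as a convex combination, it gives the Lyapunov
inequality and stability. Applied once the cost is small, it gives
uniform attraction.

\end{document}
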